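# k-Best Lists under Gaussian Score Noise: A Universal Law and Its Effect on Max-margin Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A k-best max-margin algorithm updates its parameters on the $k$ labelings with the highest scores. We determine what these labelings look like when the input is long, the scores are local and bounded, and each position carries independent Gaussian noise of fixed size. On any graph of bounded degree with $T$ positions, the combinatorial pattern of the list is within total variation distance $O(\ln^4(kT)/T)$ of one universal law, given by the $k$ smallest subset sums of a Poisson process. Neither stationarity nor decay of correlations is assumed. If $k\to\infty$ and $\ln k=o(T^{1/4})$, the list is built from about $(3/\pi^2)\ln^2k$ non-interacting changes. In the same range, for chains with a fixed number of bounded local features, the convex hull of the list is asymptotically an ellipsoid. Its center is the best sequence, its scale is $(\sqrt3/\pi)\ln k$, and its shape does not depend on $k$. For weights independent of the noise, and under a nondegeneracy condition, the hard-margin k-best MIRA step is then a passive-aggressive step with an explicit correction proportional to $\ln k$.

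**Keywords:** structured learning, sequence labeling, k-best lists, max-margin training, universality

## 1. Introduction

A structured classifier chooses among exponentially many labelings, and a training step usually inspects only a few of them. The k-best approach takes the $k$ with the highest scores. Mančev and Todorović [1] developed k-best versions of four max-margin learners. They found that a few extra sequences often help while more usually do not, and they noted that the role of $k$ had no theoretical explanation. Their mistake and loss bounds do not improve as $k$ grows.

To understand the role of $k$, one has to know what the list contains. For arbitrary scores there is no single answer. A list may hold $k-1$ unrelated alternatives to the best labeling, or all combinations of only $\log_2k$ alternatives. We show that for long inputs with noisy scores there is a single answer, whatever the model.

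All results assume bounded local scores and independent Gaussian noise at the $T$ positions, as specified in Section 3. Our contributions are:

- **A universal law.** On every graph of bounded degree, the list has the pattern of the $k$ smallest subset sums of a Poisson process, except with probability $O(\ln^4(kT)/T)$ (Theorem 1). This covers small $k$, and also models in which decoding is intractable. For $k\to\infty$ with $\ln k=o(T^{1/4})$, the list is generated by about $(3/\pi^2)\ln^2k$ changes (Corollary 1).
- **A limit shape.** In that range of $k$, for chains with a fixed number of bounded local features, the convex hull of the list is asymptotically an ellipsoid of scale $(\sqrt3/\pi)\ln k$ (Theorem 2).
- **The effect of $k$ on an update.** In the setting of Theorem 2, with weights independent of the noise, the $k$ margin constraints act as one second-order cone constraint. We compute the resulting update when it is nondegenerate, and also the best possible gain from reranking (Corollaries 2 and 3).

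Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the two theorems, Section 5 applies them, and Section 6 concludes. One computation is deferred to the Appendix.

## 2. Related work

The k-best MIRA was introduced in [2, 3]. The extensions in [1] include k-best forms of the passive-aggressive (PA) algorithm [4] and of the sequential dual method (SDM) [5]. Later, Pillutla et al. [6] used top-$k$ inference to smooth the structured hinge loss. Ding, Fan and Udell [7] proved finite convergence of a Frank–Wolfe method, under regularity conditions, when $k$ is at least the number of vertices of the optimal face. These works give conditions under which a list is long enough. They do not describe a list of a given length.

The redundancy of k-best lists is well known in practice. Huang [8] remarks that a 50-best list of parses typically combines only five or six binary ambiguities, and such redundancy motivates diverse decoding [9]. Nicosia [10] uses the set of nearly optimal Viterbi paths to report decoding uncertainty.

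The isolation lemma [11] and its descendants [12, 13] bound the probability of near ties under random weights. Our Lemma 1 is an argument of that kind. Borst et al. [14] bound the number of nearly optimal points of random integer programs, with a square root in the exponent. The closest work on chains is by Aldous, Bordenave and Lelarge [15]. For a particular random dynamic program, they show that changing a fraction $\delta$ of the optimal solution costs order $\delta^2$ per position. This quadratic relation and its Lagrangian treatment reappear in our Lemma 5. To our knowledge, neither the law of the k-best list nor the shape of its hull has been determined for a general class of interacting models.

Independent two-state excitations with a flat density of energies were postulated for glasses in [16, 17]. Proposition 1 proves a statement of this form for our models. Bounds on single and double near ties also drive Minami's proof of Poisson statistics for random operators [18], where localization supplies the independence. We use no such input, and instead resample one excitation at a time. The pinned positions in Lemma 3 are a simple case of Viterbi barriers [19]. The constant $3/\pi^2$ comes from Hardy and Ramanujan [20].

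## 3. Structured classifiers with noisy scores

Let $\mathcal Y$ be a set of $q\ge2$ labels and let $T\ge2$. A labeling $y\in\mathcal Y^T$ has the score

$$s(y)=\theta(y)+\sum_{t=1}^T\xi_{t,y_t}.$$

The function $\theta$ is deterministic. It is a sum of terms, each depending on the labels in a set of positions called a *factor*. Single positions always count as factors. Two positions are *adjacent* if they share a factor. We assume:

- **(A1)** Every position is adjacent to at most $D$ others.
- **(A2)** Changing one label changes $\theta$ by at most $B$.
- **(A3)** The vectors $\xi_t\in\mathbb R^q$ are independent centered Gaussians with a common nonsingular covariance.

The model is a *chain* if adjacent positions satisfy $|t-t'|\le D$. A *local feature map* is a deterministic map $\mathbf F:\mathcal Y^T\to\mathbb R^d$ that is a sum over the factors and changes by at most $B$ in norm when one label changes.

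Throughout, $q,D,B,d$ and the covariance are fixed, and $\kappa$ denotes constants depending only on them. The graph, $\theta$ and $\mathbf F$ may vary arbitrarily with $T$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $T\to\infty$.

Call $\xi$ *generic* if all scores are distinct, which holds almost surely. Let $\widetilde y$ be the best labeling, let $\operatorname{gap}(y)=s(\widetilde y)-s(y)$, and let $\mathscr B^k$ be the set of the $k$ best labelings.

**Max-margin training.** Let $\bar y$ be the correct labeling, let $L$ be the Hamming cost, and put $\Delta\mathbf F(y)=\mathbf F(\bar y)-\mathbf F(y)$. With randomly perturbed costs, the loss is

$$\ell(\mathbf w;y)=L(\bar y,y)+\sum_t(\xi_{t,y_t}-\xi_{t,\bar y_t})-\mathbf w^{\mathsf T}\Delta\mathbf F(y).$$

This equals $s(y)-s(\bar y)$ for $\theta=\mathbf w^{\mathsf T}\mathbf F+L$. The model applies when $\mathbf w$ is bounded and independent of $\xi$. Independence holds at the first visit to an example, or when the noise is redrawn at each visit. The k-best step replaces $\mathbf w$ by $\mathbf w+\mathbf v$, where $\mathbf v$ minimizes

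$$\tfrac12\|\mathbf v\|^2+C\max\Big\{0,\ \max_{y\in\mathscr B^k}\ell(\mathbf w+\mathbf v;y)\Big\}.\tag{1}$$

This is the exactly solved step of k-best SDM and k-best LaRank on a new example [1]. The case $C=\infty$ is the hard-margin k-best MIRA [2], and $k=1$ is the PA step.

**Hidden Markov models.** Suppose that the initial and transition probabilities are positive, and that the emissions are Gaussian with a common nonsingular covariance and affinely independent means. Condition on the true hidden path. At each position, add one independent standard Gaussian to the scores of all labels, which changes no gap. The log-likelihood then satisfies (A1)–(A3). Thus our results on lists apply to k-best Viterbi decoding of such a model without any perturbation.

## 4. Structure of k-best lists

A *change* consists of a nonempty connected set of positions, its *support*, and new labels on that set which all differ from those of $\widetilde y$. Its *price* is the gap of the labeling obtained by applying it to $\widetilde y$. Two changes are *separated* if their supports are disjoint and not adjacent.

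Every labeling decomposes uniquely into separated changes, namely the components of its disagreement with $\widetilde y$. A factor meets at most one of these components. Hence the gap is the sum of the prices, and feature differences add in the same way.

For $\Lambda>0$, let $\mathcal N(\Lambda)$ be the set of labelings with gap at most $\Lambda$, and let $\mathcal C(\Lambda)$ be the set of changes with price at most $\Lambda$. Let $\mathrm{Sep}(\Lambda)$ be the event that the changes in $\mathcal C(\Lambda)$ are pairwise separated. On this event, $\mathcal N(\Lambda)$ corresponds exactly to the subsets of $\mathcal C(\Lambda)$ with total price at most $\Lambda$.

### 4.1. Near ties

A *window* is one position or a pair of adjacent positions. It is *$\Lambda$-loose* if the members of $\mathcal N(\Lambda)$ have at least two different restrictions to it. It is *$\Lambda$-crowded* if they have at least three.

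**Lemma 1.** *Conditionally on the noise outside a window $W$, it is $\Lambda$-loose with probability at most $\kappa\Lambda$ and $\Lambda$-crowded with probability at most $\kappa\Lambda^2$.*

*Proof.* The best score among labelings with restriction $z$ to $W$ is $h(z)+\sum_{t\in W}\xi_{t,z_t}$, where $h$ depends only on the noise outside $W$. For restrictions that occur in $\mathcal N(\Lambda)$, these values differ by at most $\Lambda$.

Encode restrictions as vectors in $\{0,1\}^{W\times\mathcal Y}$. Any two or three distinct 0/1 vectors are affinely independent. So the one or two differences of their values have a nondegenerate Gaussian law, with density at most $\kappa$. Sum over the pairs or triples of restrictions. ∎

**Lemma 2.** *If two different changes in $\mathcal C(\Lambda)$ are not separated, then some $\Lambda$-crowded window meets both supports. Consequently $\mathrm{Sep}(\Lambda)$ fails with probability at most $\kappa T\Lambda^2$.*

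*Proof.* Let $y,y'$ be the labelings produced by the two changes. The union $U$ of their supports is connected. If $\widetilde y,y,y'$ have three different labels at some position, take that position as the window.

Otherwise, at each position of $U$, exactly one of the three labelings differs from the other two. It cannot be the same labeling throughout $U$, because the other two would then be equal. So two adjacent positions single out different labelings, and on this pair the three restrictions are distinct.

In both cases the window meets both supports. The last claim follows from Lemma 1, since there are at most $\kappa T$ windows. ∎

**Lemma 3.** *Let $\Lambda\le1$.*

*(a) Choose two different labels at every position. The number of one-position changes in $\mathcal C(\Lambda)$ that exchange the chosen labels is bounded below by a sum of independent indicators with total mean at least $T\Lambda/\kappa$.*

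*(b) $\mathbb E\big[|\mathcal C(\Lambda)|\,\mathbf 1_{\mathrm{Sep}(\Lambda)}\big]\le\kappa T\Lambda$.*

*(c) For a chain, $\mathbb E\big[\mathbf 1_{\mathrm{Sep}(\Lambda)}\sum_{c\in\mathcal C(\Lambda)}|c|^4\big]\le\kappa T\Lambda$, where $|c|$ is the size of the support.*

*Proof.* (a) Greedily select at least $T/(D^2+1)$ positions with disjoint closed neighborhoods. Fix a label $l_0$. For a selected position $t$, require that at each neighbor the noise of $l_0$ exceeds that of every other label by more than $B$. This has probability at least $1/\kappa$, and it forces $\widetilde y$ to use $l_0$ at those neighbors.

Require also that, with the neighbors so labeled, the first chosen label is best at $t$ and the second is within $\Lambda$ of it. By (A2), this holds on a set of values of $\xi_t$ that has volume $\Lambda$ and lies in a fixed bounded region. Its probability is therefore at least $\Lambda/\kappa$. The events for different selected positions involve disjoint noise vectors.

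(b) On $\mathrm{Sep}(\Lambda)$ the supports partition the loose positions. Apply Lemma 1.

(c) Call a position *pinned* if the noise of one label exceeds all the others by more than $B+1$. A pinned position is not loose. Hence the support of a change in $\mathcal C(\Lambda)$ cannot cross a run of $D$ pinned positions.

Let $J_t$ be the length of the interval between the nearest such runs strictly to the left and right of $t$, using the end of the sequence where there is none. This variable is independent of $\xi_t$ and has a geometric tail, so $\mathbb EJ_t^3\le\kappa$. On $\mathrm{Sep}(\Lambda)$,

$$\sum_{c\in\mathcal C(\Lambda)}|c|^4\le\sum_t\mathbf 1\{t\text{ is loose}\}\,J_t^3 .$$

The conditional bound of Lemma 1 finishes the proof. ∎

### 4.2. Distribution of the prices

We now describe a change without recording which of its two states is the better one. For a set $I$ of positions, let $\partial I$ be the set of positions outside $I$ that are adjacent to it.

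A *switch* is a tuple $\alpha=(I,z,z',\zeta)$. Here $I$ is nonempty and connected, $z$ and $z'$ are labelings of $I$ that differ everywhere, and $\zeta$ is a labeling of $\partial I$. We fix an order on $\mathcal Y$ and require $z_t<z'_t$ at $t=\min I$.

The *signed price* $e_\alpha(\xi)$ is the score of a labeling with $z,\zeta$ minus the score of the same labeling with $z'$ in place of $z$. It does not depend on the remaining labels. It is affine in $\xi$, with coefficient one on the *key coordinate* $\xi_{t,z_t}$, where $t=\min I$.

Each change determines a switch, with $\zeta$ read from $\widetilde y$, and its price is $|e_\alpha|$. Different changes give different switches. Let $\Pi=\Pi(\xi)$ be the set of switches of the changes in $\mathcal C(\Lambda)$, and put

$$\omega=\big(\Pi,(e_\alpha)_{\alpha\in\Pi}\big).$$

Note that $\Pi$ determines whether $\mathrm{Sep}(\Lambda)$ holds.

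**Lemma 4.** *Let $\xi$ be generic and let $\alpha=(I,z,z',\zeta)\in\Pi(\xi)$. Suppose that its change is separated from every other change in $\mathcal C(3\Lambda)$. Let $\xi'$ be generic, differ from $\xi$ only in the key coordinate of $\alpha$, and satisfy $|e_\alpha(\xi')|\le\Lambda$.*

*Then $\Pi(\xi')=\Pi(\xi)$, and the other switches in this set keep their signed prices. The best labeling for $\xi'$ agrees with $\widetilde y$ outside $I$. On $I$ it equals $z$ if $e_\alpha(\xi')>0$, and $z'$ otherwise.*

*Proof.* Let $\mathcal P$ be the set of labelings that have $\zeta$ on $\partial I$ and either $z$ or $z'$ on $I$. By the separation hypothesis, every labeling with gap at most $3\Lambda$ under $\xi$ lies in $\mathcal P$. Passing to $\xi'$ alters any difference of scores by at most $2\Lambda$. So every labeling with gap at most $\Lambda$ under $\xi'$ also lies in $\mathcal P$.

On $\mathcal P$, the score has the form

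$$\psi(y_{I^c})+e_\alpha\,\mathbf 1\{y_I=z\},$$

where $\psi$ does not involve the key coordinate. This proves the claim about the best labeling.

A change of price at most $\Lambda$ under $\xi'$ leads to a member of $\mathcal P$, so it avoids $\partial I$. Being connected, it either is the exchange of $z$ and $z'$ or avoids $I\cup\partial I$. The same holds under $\xi$. The exchange has price $|e_\alpha|\le\Lambda$ in both cases. Changes that avoid $I\cup\partial I$ have the same switches and signed prices in both cases. ∎

Let $\omega^\circ$ be obtained from $\omega$ by keeping $\Pi$ and replacing the signed prices with independent uniform variables on $[-\Lambda,\Lambda]$.

**Proposition 1.** *The laws of $\omega$ and $\omega^\circ$ are within total variation distance $\kappa T\Lambda^2$.*

*Proof.* By Lemma 2, it suffices to compare the expectations of a measurable function $H$, with values in $[0,1]$, that vanishes unless the supports in $\Pi$ are pairwise separated.

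Fix an order on all switches. For $\alpha\in\Pi$, let $H_{<\alpha}$ be $H$ averaged uniformly over the signed prices of the earlier switches in $\Pi$. Let $H_{\le\alpha}$ be the result of also averaging over $e_\alpha$. Put $G_\alpha=H_{<\alpha}-H_{\le\alpha}$, and put $G_\alpha=0$ if $\alpha\notin\Pi$. Then $|G_\alpha|\le1$, and $G_\alpha$ has integral zero over $e_\alpha\in[-\Lambda,\Lambda]$ when its other arguments are fixed. By telescoping,

$$\mathbb EH(\omega)-\mathbb EH(\omega^\circ)=\sum_\alpha\mathbb EG_\alpha(\omega).\tag{2}$$

Evaluate the term for $\alpha$ by conditioning on all the noise except its key coordinate. This confines $\xi$ to a line. Call the line *good for $\alpha$* if it contains a point satisfying the hypothesis on $\xi$ in Lemma 4.

*Good lines.* All but finitely many points of a good line are generic. By Lemma 4, only the entry $e_\alpha$ of $\omega$ varies on the segment $|e_\alpha|\le\Lambda$. Outside this segment, $\alpha\notin\Pi$. The conditional density $f$ of $e_\alpha$ is Gaussian with variance bounded below, so it is $\kappa$-Lipschitz. Hence the conditional expectation satisfies

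$$\Big|\int_{-\Lambda}^{\Lambda}G_\alpha f(e)\,de\Big|=\Big|\int_{-\Lambda}^{\Lambda}G_\alpha\,(f(e)-f(0))\,de\Big|\le\kappa\Lambda^2 .$$

Moreover, a line in the direction of $\xi_{t,l}$ is good for at most one switch with that key coordinate. Indeed, along the line there is a unique threshold above which the best labeling uses $l$ at $t$. By Lemma 4, if the line is good for $\alpha$, then $e_\alpha$ vanishes at this threshold, and the best labelings just above and below it determine $\alpha$. There are $qT$ directions, so good lines contribute at most $\kappa T\Lambda^2$ to the absolute value of (2).

*Other lines.* Suppose that $\xi$ is generic, $G_\alpha(\omega)\ne0$, and the line is not good for $\alpha$. Then $\mathrm{Sep}(\Lambda)$ holds, and the change of $\alpha$ is not separated from some other change in $\mathcal C(3\Lambda)$. By Lemma 2, its support meets a $3\Lambda$-crowded window. On $\mathrm{Sep}(\Lambda)$, a window meets at most one support in $\Pi$. The total contribution is thus at most the expected number of $3\Lambda$-crowded windows, which is at most $\kappa T\Lambda^2$. ∎

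The proposition does not use (A2), and the set $\Pi$ may have arbitrary long-range dependence. Only the signed prices, given $\Pi$, are nearly independent.

### 4.3. The universal law

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Arrange the finite sets $A$ of positive integers by increasing $\sum_{i\in A}\Gamma_i$. Let $A_1=\emptyset,A_2,\ldots$ be these sets and $S_1<S_2<\cdots$ their sums. Put $r_k=\#\{i:\Gamma_i\le S_k\}$, so that $A_1\cup\dots\cup A_k=\{1,\dots,r_k\}$.

Number the changes of the model as $c_1,c_2,\ldots$ by increasing price.

**Theorem 1.** *Assume (A1)–(A3), and let $2\le k\le q^T$. The noise and the Poisson process can be coupled so that the following hold with probability at least $1-\kappa\ln^4(kT)/T$.*

1. *The changes $c_1,\dots,c_{r_k}$ are pairwise separated.*
2. *For each $j\le k$, the $j$th best labeling is obtained from $\widetilde y$ by applying the changes $c_i$ with $i\in A_j$.*
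3. *Its gap is $\rho S_j$, where the random factor $\rho\le\kappa/T$ does not depend on $j$.*

*Proof.* Put $n=\lceil2\ln(kT)\rceil$ and $\Lambda=\kappa_0n^2/T$. Choose the constant $\kappa_0$ so that the lower bound on the mean in Lemma 3(a) is $32n^2$. We may assume $T\Lambda^2<1$, since otherwise the claim is empty for large $\kappa$. In particular $\Lambda<1$.

Generate $\omega^\circ$ as follows. Draw $\Pi$ from its law and put $X=|\Pi|$. Order its elements uniformly at random as $\alpha_1,\dots,\alpha_X$. Independently draw fair signs $\epsilon_i$ and the Poisson process, and set

$$e_{\alpha_i}=\epsilon_i\Lambda\,\Gamma_i/\Gamma_{X+1}.\tag{3}$$

This gives the right law, because the ratios $\Gamma_i/\Gamma_{X+1}$ are distributed as the order statistics of $X$ uniform variables. Use Proposition 1 to couple this construction with the noise.

Let $\mathcal E$ be the event that $\omega=\omega^\circ$, that $\mathrm{Sep}(\Lambda)$ holds, and that

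$$X\ge16n^2,\qquad\Gamma_n\le4n,\qquad\Gamma_{16n^2}>4n^2 .$$

By Chernoff bounds, these three inequalities fail with probabilities at most $e^{-4n^2}$, $2^ne^{-2n}$ and $e^{4n^2}2^{-16n^2}$. Each is at most $e^{-n}\le1/T$. Thus $\mathcal E$ fails with probability at most $\kappa T\Lambda^2+3/T$.

Since $2^n\ge k$, on $\mathcal E$ we have

$$S_k\le n\Gamma_n\le4n^2<\Gamma_{X+1}.$$

Put $\rho=\Lambda/\Gamma_{X+1}\le\kappa/T$. The change $c_i$ has price $\rho\Gamma_i$ for $i\le X$. The sets $A_1,\dots,A_k$ use only such indices and have total price below $\Lambda$. The correspondence between $\mathcal N(\Lambda)$ and subsets of $\mathcal C(\Lambda)$ now gives all three claims. ∎

For small $k$ the law is explicit. A 4-best list uses three changes if $\Gamma_3<\Gamma_1+\Gamma_2$, which has probability $1/2$, and two otherwise. A 5-best list uses four changes if $\Gamma_4<\Gamma_1+\Gamma_2$, which has probability $1/4$, and three otherwise. These are the limits as $T\to\infty$ in every model satisfying (A1)–(A3).

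For growing $k$, write

$$R_k=\frac{\sqrt3}{\pi}\ln k .$$

**Corollary 1.** *Assume (A1)–(A3), $k\to\infty$ and $\ln k=o(T^{1/4})$. Then the number of changes occurring in $\mathscr B^k$ is $(1+o_P(1))R_k^2$. So is the affine dimension of $\mathscr B^k$, when labelings are encoded by their indicator vectors.*

*Proof.* The number of partitions of $N$ into distinct parts is $\exp\big((1+o(1))\pi\sqrt{N/3}\big)$ [20]. Hence the number $Q_0(x)$ of sets of positive integers with sum at most $x$ satisfies $\ln Q_0(x)\sim\pi\sqrt{x/3}$.

Let $Q(x)$ count the sets $A$ with $\sum_{i\in A}\Gamma_i\le x$. Almost surely, for each $\varepsilon\in(0,1)$ there is an $i_0$ such that $|\Gamma_i/i-1|\le\varepsilon$ for $i>i_0$. Then

$$2^{-i_0}Q_0\Big(\frac x{1+\varepsilon}\Big)\le Q(x)\le2^{i_0}Q_0\Big(\frac x{1-\varepsilon}\Big).$$

So $\ln Q(x)\sim\pi\sqrt{x/3}$. Since $Q(S_k)=k$, almost surely

$$r_k\sim S_k\sim R_k^2 .\tag{4}$$

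On the event of Theorem 1, the list contains $\widetilde y$ and $r_k$ single changes with disjoint supports. All its other members are combinations of these. Both quantities in the statement then equal $r_k$. ∎

### 4.4. The convex hull of the list

Let $\mathbf F$ be a local feature map, and let $\mathbf a_i$ be the change in $\mathbf F$ caused by $c_i$. Define

$$\mathcal K_k=\operatorname{conv}\{\mathbf F(y)-\mathbf F(\widetilde y):y\in\mathscr B^k\},\qquad V=\frac1m\sum_{i=1}^m\mathbf a_i\mathbf a_i^{\mathsf T},\quad m=\lceil\ln T\rceil .$$

The matrix $V$ records how near ties move the features. It does not depend on $k$.

By Theorem 1, maximizing a linear function over the list is a knapsack problem. The next lemma, proved in the Appendix, evaluates it.

**Lemma 5.** *Take $X$ real numbers with mean square $\nu$ and mean fourth power at most $M$. Let $b_1,\dots,b_X$ be these numbers in uniformly random order, with independent fair signs. Put*

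$$\Phi(x)=\max\Big\{\sum_{i\in A}b_i:\ A\subseteq\{1,\dots,X\},\ \sum_{i\in A}i\le x\Big\}.$$

*For fixed $M$ and $x\to\infty$, uniformly over such collections with $X\ge x$,*

$$\sum_{i\le x}b_i^2=\nu x+o_P(x),\qquad\Phi(x)=\sqrt{\nu x}+o_P(\sqrt x).$$

**Theorem 2.** *Consider a chain satisfying (A1)–(A3) and a local feature map of fixed dimension. Let $k\to\infty$ and $\ln k=o(T^{1/4})$. Then $\|V\|=O_P(1)$, and $\mathcal K_k$ is within Hausdorff distance $o_P(\ln k)$ of the ellipsoid*

$$\{R_kV^{1/2}\boldsymbol\eta:\ \|\boldsymbol\eta\|\le1\}.$$

*Moreover,*

$$\frac1k\sum_{y\in\mathscr B^k}\|\mathbf F(y)-\mathbf F(\widetilde y)\|^2=O_P(\ln k).\tag{5}$$

*Proof.* We work in the construction (3). It agrees with the model on $\mathcal E$, whose probability tends to one.

For a switch $\alpha=(I,z,z',\zeta)$, let $\mathbf a(\alpha)$ be the change in $\mathbf F$ when $z$ is replaced by $z'$. This vector depends only on $\alpha$ and has norm at most $B|I|$. On $\mathcal E$ we have $\mathbf a_i=\epsilon_i\mathbf a(\alpha_i)$ for $i\le X$. Lemma 3(c), together with $X\ge16n^2$ and $T\Lambda=\kappa_0n^2$, gives

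$$\frac1X\sum_{\alpha\in\Pi}\|\mathbf a(\alpha)\|^4=O_P(1).$$

We may therefore condition on a set $\Pi$ for which $X\ge16n^2$ and this average is at most a fixed $M$. Put

$$V_\Pi=\frac1X\sum_{\alpha\in\Pi}\mathbf a(\alpha)\mathbf a(\alpha)^{\mathsf T}.$$

For a fixed unit vector $\mathbf u$, the numbers $b_i=\epsilon_i\mathbf u^{\mathsf T}\mathbf a(\alpha_i)$ satisfy the hypotheses of Lemma 5 with $\nu=\mathbf u^{\mathsf T}V_\Pi\mathbf u$. Its first statement, with $x=m$ and finitely many choices of $\mathbf u$, gives

$$V=V_\Pi+o_P(1).\tag{6}$$

In particular $\|V\|=O_P(1)$.

On $\mathcal E$, the support function of $\mathcal K_k$ at $\mathbf u$ is

$$h(\mathbf u)=\max\Big\{\sum_{i\in A}b_i:\ A\subseteq\{1,\dots,X\},\ \sum_{i\in A}\Gamma_i\le S_k\Big\}.$$

Fix $\varepsilon\in(0,1/3)$. By (4), there is a fixed $i_0$ such that, for large $k$ and with probability at least $1-\varepsilon$, we have $|S_k/R_k^2-1|\le\varepsilon$ and $|\Gamma_i/i-1|\le\varepsilon$ for all $i>i_0$. Deleting the indices up to $i_0$ from an optimal set shows that then

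$$\Phi\Big(\frac{1-\varepsilon}{1+\varepsilon}R_k^2\Big)-\beta\ \le\ h(\mathbf u)\ \le\ \Phi\Big(\frac{1+\varepsilon}{1-\varepsilon}R_k^2\Big)+\beta,\qquad\beta=\sum_{i\le i_0}|b_i|=O_P(1).$$

Both arguments of $\Phi$ are at most $2R_k^2\le X$. Apply Lemma 5, let $\varepsilon$ tend to zero, and use (6). This gives

$$h(\mathbf u)=R_k\sqrt{\mathbf u^{\mathsf T}V\mathbf u}+o_P(R_k).\tag{7}$$

Applying (7) to the $2d$ signed coordinate vectors shows that $\mathcal K_k$ lies in a ball of radius $O_P(R_k)$ about the origin. So both support functions in (7) are Lipschitz with constant $O_P(R_k)$, and finite nets of the unit sphere make (7) uniform in $\mathbf u$. The uniform distance between support functions is the Hausdorff distance.

Finally, every proper subset of $A_j$ precedes it, so $|A_j|\le\log_2k$ for $j\le k$. Condition on $\Pi$ and the Poisson process. When $A_j\subseteq\{1,\dots,X\}$, the independent signs give

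$$\mathbb E\Big\|\sum_{i\in A_j}\epsilon_i\mathbf a(\alpha_i)\Big\|^2=|A_j|\operatorname{tr}V_\Pi .$$

Averaging over $j\le k$ and applying Markov's inequality proves (5). ∎

## 5. Results and discussion

This section keeps the assumptions of Theorem 2. For training we use the setting of Section 3, with $\mathbf w$ bounded and independent of the noise. Put $\mathbf g=\Delta\mathbf F(\widetilde y)$, the direction of the single best update.

### 5.1. Max-margin updates

For every $\mathbf v$,

$$\ell(\mathbf w+\mathbf v;y)=\ell(\mathbf w+\mathbf v;\widetilde y)-\operatorname{gap}(y)+\mathbf v^{\mathsf T}\big(\mathbf F(y)-\mathbf F(\widetilde y)\big).\tag{8}$$

By Theorem 1 and (4), the largest gap in the list is $\gamma_k=O_P(\ln^2k/T)$. Theorem 2 therefore gives, uniformly in $\mathbf v$,

$$\max_{y\in\mathscr B^k}\ell(\mathbf w+\mathbf v;y)=\ell(\mathbf w+\mathbf v;\widetilde y)+R_k\sqrt{\mathbf v^{\mathsf T}V\mathbf v}+o_P(\ln k)\|\mathbf v\|+O_P(\ln^2k/T).$$

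Thus the $k$ constraints act as the single best constraint plus a penalty for moving in directions that would overturn near ties. The list size enters only through the weight $R_k$ of this penalty.

**Corollary 2.** *Let $C\in(0,\infty]$, let $\mathbf v$ solve (1), and fix $\varepsilon>0$. On the event*

$$\|\mathbf g\|\ge\varepsilon\sqrt T,\qquad\|\mathbf v\|\ge\varepsilon/\sqrt T,\qquad\mathbf g^{\mathsf T}V\mathbf g\ge\varepsilon\|\mathbf g\|^2,$$

*the update has the passive-aggressive form*

$$\mathbf v=\min\Big\{C,\frac{\hat\ell}{\|\mathbf g-\mathbf p\|^2}\Big\}(\mathbf g-\mathbf p),\qquad\mathbf p=\frac{\sqrt3\,\ln k}{\pi}\cdot\frac{V\mathbf g}{\sqrt{\mathbf g^{\mathsf T}V\mathbf g}}+o_P(\ln k),$$

*where $\hat\ell=\ell(\mathbf w;\widetilde y)-O_P(\ln^2k/T)$.*

*Proof.* The optimality conditions give $\mathbf v=\delta(\mathbf g-\mathbf p)$ with $0<\delta\le C$. Here $\mathbf p$ is a convex combination of the vectors $\mathbf F(y)-\mathbf F(\widetilde y)$ over list members that maximize $\ell(\mathbf w+\mathbf v;y)$. Let $\hat\ell$ be the same combination of the values $\ell(\mathbf w;y)$. The maximum equals $\hat\ell-\delta\|\mathbf g-\mathbf p\|^2$. It is nonnegative, and it is zero if $\delta<C$. This gives the step size and the estimate of $\hat\ell$.

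Put $\mathbf u=\mathbf v/\|\mathbf v\|$ and $\mathbf u_0=\mathbf g/\|\mathbf g\|$. Since $\|\mathbf p\|=O_P(R_k)$, we have $\mathbf u=\mathbf u_0+o_P(1)$. By (8),

$$\mathbf u^{\mathsf T}\mathbf p\ge h(\mathbf u)-\gamma_k/\|\mathbf v\|=h(\mathbf u)-o_P(R_k).$$

By Theorem 2, $\mathbf p=R_kV^{1/2}\boldsymbol\eta+o_P(R_k)$ for some $\|\boldsymbol\eta\|\le1$. Hence

$$\boldsymbol\eta^{\mathsf T}V^{1/2}\mathbf u_0\ge\|V^{1/2}\mathbf u_0\|-o_P(1).$$

As $\|V^{1/2}\mathbf u_0\|\ge\sqrt\varepsilon$, this forces $\boldsymbol\eta=V^{1/2}\mathbf u_0/\|V^{1/2}\mathbf u_0\|+o_P(1)$. ∎

To double the correction $\mathbf p$, one must therefore square the list size.

Rules that sum over the list behave differently. The k-best perceptron of [1] adds all $k$ difference vectors with a common step when each is an error at its turn. So does k-best PA when every step is clipped at $C$. By (5),

$$\sum_{y\in\mathscr B^k}\Delta\mathbf F(y)=k\big(\mathbf g+O_P(\sqrt{\ln k})\big).$$

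Such a step multiplies the step size by $k$ and lacks the correction of order $\ln k$.

### 5.2. Reranking

**Corollary 3.** *Fix a correct labeling $\bar y$, and let $V$ be defined from the scalar feature $L(\bar y,y)$. Then*

$$L(\bar y,\widetilde y)-\min_{y\in\mathscr B^k}L(\bar y,y)=(1+o_P(1))\frac{\sqrt{3V}}{\pi}\ln k,$$

*and both $V$ and $1/V$ are $O_P(1)$.*

*Proof.* By Theorem 2, only the bound on $1/V$ remains. Take $\Lambda$ as in the proof of Theorem 1. Apply Lemma 3(a) with the correct label as one of the two chosen labels at each position. With probability tending to one, at least $16n^2$ switches in $\Pi$ alter the Hamming cost by exactly one. Lemma 3(b) gives $X=O_P(n^2)$. So $1/V_\Pi=O_P(1)$, and (6) applies. ∎

In this range, even an ideal reranker removes only order $\ln k$ errors, however long the sequence is. This includes the Gaussian hidden Markov models of Section 3.

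### 5.3. Scope

The results concern long inputs. Their constants deteriorate as the noise becomes small relative to $B$, so they give no numerical guarantee for short sentences. Theorem 2 is proved for chains and fixed feature dimension. Corollary 2 covers hard constraints or one slack per example, and does not cover the version of MIRA with a separate slack for each sequence. It also does not cover later epochs in which the weights depend on the same noise. We describe individual updates and make no claim about the final test F-measure.

## 6. Conclusion

For long inputs with bounded local scores and Gaussian noise, k-best lists with $\ln k=o(T^{1/4})$ follow one law on all graphs of bounded degree. As $k$ grows in this range, a list contains about $(3/\pi^2)\ln^2k$ elementary changes. On chains, its hull in a fixed feature space is asymptotically an ellipsoid of scale $(\sqrt3/\pi)\ln k$. In this setting the diminishing effect of $k$ on a nondegenerate max-margin step is exactly logarithmic. It remains open whether the ellipsoid law extends to all $k=e^{o(T)}$, and what replaces it when the weights have been fitted to the same noisy example.

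## Appendix

*(Proof of Lemma 5).* It suffices to treat sequences of collections along which $\nu$ converges. Let $b$ have the law of $b_1$. It is symmetric, with $\mathbb Eb^2=\nu$ and $\mathbb Eb^4\le M$.

We use the following form of the variance bound for sampling without replacement [21]. For any functions $f_i$ and $X\ge2$,

$$\operatorname{Var}\sum_if_i(b_i)\le2\sum_i\mathbb Ef_i(b)^2.\tag{9}$$

To check it, let $\bar f_i(z)=(f_i(z)+f_i(-z))/2$. For $i\ne j$,

$$\operatorname{Cov}\big(f_i(b_i),f_j(b_j)\big)=-\frac{\operatorname{Cov}(\bar f_i(b),\bar f_j(b))}{X-1}.$$

Since $\operatorname{Var}\sum_i\bar f_i(b)\ge0$, these covariances sum to at most $\sum_i\operatorname{Var}\bar f_i(b)/(X-1)$. This proves (9).

By (9), the sum $\sum_{i\le x}b_i^2$ has variance at most $2Mx$. Its mean is $\nu\lfloor x\rfloor$, which gives the first statement.

For the second, fix $\tau>0$ and put $\lambda=\tau\sqrt x$. Consider the set $A^*=\{i\le X:i<\lambda b_i\}$, with value and weight

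$$U=\sum_{i\in A^*}b_i,\qquad W=\sum_{i\in A^*}i .$$

If $0<\lambda b\le X$, the number of positive integers below $\lambda b$ is within one of $\lambda b$. Larger values of $b$ are negligible, because

$$\mathbb E\big[b^2\mathbf 1\{\lambda b>X\}\big]\le M\lambda^2/X^2\le M\tau^2/x .$$

By symmetry $\mathbb Eb_+^2=\nu/2$. Therefore

$$\mathbb EU=\tfrac12\lambda\nu+o(\sqrt x),\qquad\mathbb EW=\tfrac14\lambda^2\nu+o(x).$$

Inequality (9) gives $\operatorname{Var}U\le2\lambda\,\mathbb E|b|^3=o(x)$ and $\operatorname{Var}W\le2\lambda^3\,\mathbb E|b|^3=o(x^2)$. Hence

$$U=\tfrac12\tau\nu\sqrt x+o_P(\sqrt x),\qquad W=\tfrac14\tau^2\nu x+o_P(x).$$

Every set $A$ that is feasible for $\Phi(x)$ satisfies

$$\sum_{i\in A}b_i\le\frac x\lambda+\sum_{i\le X}\Big(b_i-\frac i\lambda\Big)_+=\frac x\lambda+U-\frac W\lambda=\Big(\frac1\tau+\frac{\tau\nu}4\Big)\sqrt x+o_P(\sqrt x).$$

Let $\nu_0$ be the limit of $\nu$. If $\nu_0=0$, take $\tau$ arbitrarily large and use $\Phi(x)\ge0$.

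If $\nu_0>0$, the choice $\tau=2/\sqrt{\nu_0}$ gives the required upper bound. For any smaller $\tau$, we have $W\le x$ with probability tending to one. Then $A^*$ is feasible and $\Phi(x)\ge U$. Letting $\tau$ increase to $2/\sqrt{\nu_0}$ gives the matching lower bound. ∎
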